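# Willems' Fundamental Lemma with Polynomial Constraints for Nonlinear Systems with Koopman Linear Embedding

Claude

*Autonomous unpublished manuscript*

**Abstract.** The fundamental lemma for nonlinear systems with a Koopman linear embedding needs no lifting functions. However, it describes only the linear span of the trajectories, and its initial trajectory must grow with the lifted dimension. We add polynomial constraints on the coefficient vector, computed from noise-free input-output data. Assume that the embedding has no uncontrollable eigenvalue at zero. Under a further excitation condition, which is also necessary, constraints of sufficiently high degree describe the Zariski closure of the nonlinear behavior. For polynomial systems whose observable lifting contains the state, they describe the behavior itself. For analytic systems and almost every initial state, prediction is then exact from $r+\lfloor\log_2\Delta\rfloor$ past samples, where $r$ and $\Delta$ are the dimension and degree of the variety of lifted states. This bound is attained. It is at most $n(1+\log_2\delta)$ for a polynomial system with $n$ states and a lifting of degree $\delta$. For analytic systems, we also determine how many experiments the excitation condition requires. A single one, no longer than the linear lemma needs, suffices exactly when there is no nonconstant rational first integral. The offline library must be as deep as before.

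## I. Introduction

Linear representations make the control of nonlinear systems tractable. Koopman methods obtain them by lifting the state [3], and Willems' fundamental lemma obtains them from recorded trajectories [2]. Shang, Cortés and Zheng [1] connected the two. If a nonlinear system has a Koopman linear embedding of dimension $n_z$, then linear combinations of rich enough trajectories predict its output exactly from $n_z$ past samples [1, Thm. 3]. The lifting functions need not be known.

Later work characterized the systems that admit an embedding [4] and analyzed predictive control under approximate embeddings, again with $n_z$ past samples [5]. Larger classes of systems are treated in [6], [7] using chosen observables. The representation in [1] avoids that choice, but it has two drawbacks. It contains sequences that the nonlinear system cannot produce, and $n_z$ can be exponential in the state dimension. For affine systems, the spurious sequences are removed by the constraint $\sum_k g_k=1$ on the coefficient vector [8]. How to design such constraints for other systems was left open in [1, Sec. III-C].

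In this paper, we construct these constraints from the data. For embeddings with no uncontrollable eigenvalue at zero, we prove the following.

1. With enough excitation, the constrained library represents the Zariski closure of the nonlinear behavior. It represents the behavior itself for polynomial systems whose observable lifting contains the state (Theorem 2).
2. For analytic systems and almost every initial state, $r+\lfloor\log_2\Delta\rfloor$ past samples then give exact prediction under all inputs (Theorem 3, which includes [1, Thm. 3] as its unconstrained case). In a family with $n$ states, this is $O(n\log n)$ samples, while the linear representation needs $2^{n-1}+1$.
3. For analytic systems, we find the least number of experiments that provide the excitation (Theorem 4). If there is no nonconstant rational first integral, any single trajectory meeting the hypotheses of [1] suffices, and the constraints are explicit binomial equations (Theorem 5).

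Several ingredients are known. Products of Koopman eigenfunctions are eigenfunctions [10], and this has been used in learning [11]. Reprojection methods use the manifold of lifted states for a known dictionary [12]. Zariski closures of matrix groups and algebraic relations among recurrent sequences are computed in [13], [14]. Our argument for first integrals is a standard one from invariant theory [15], and the tower of fields behind Theorem 3 is a device from difference algebra and realization theory [16], [17]. Delay embedding theorems give window lengths that depend only on the dimension, for a generic sensor or generic dynamics [18]–[20]. In Theorem 3, both are fixed.

Section II recalls the linear result. Section III develops the constrained representation, Section IV gives examples, and Section V concludes. Longer proofs and the sharpness examples are in the Appendix.

*Notation:* We write $\mathrm{col}(\cdot)$ for vertical stacking, $\dagger$ for the pseudoinverse, and $v^a=\prod_i v_i^{a_i}$, with $0^0=1$. The Zariski closure $\overline{Y}$ of $Y\subset\mathbb R^k$ is the common zero set of the polynomials that vanish on $Y$.

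## II. Preliminaries and Problem Statement

### A. Koopman linear embeddings

Consider the system
$$x_{k+1}=f(x_k,u_k),\qquad y_k=h(x_k,u_k),\tag{1}$$
with $x_k$ in a set $X$, $u_k\in\mathbb R^m$ and $y_k\in\mathbb R^p$.

**Definition 1** ([1]). A *Koopman linear embedding* of (1) is a map $\Phi:X\to\mathbb R^{n_z}$ with linearly independent components such that, for some matrices $A,B,C,D$ and all $x,u$,
$$\Phi(f(x,u))=A\Phi(x)+Bu,\qquad h(x,u)=C\Phi(x)+Du.\tag{2}$$

We assume throughout that an embedding exists and that $(C,A)$ is observable. Observability costs nothing, since factoring out the unobservable subspace preserves (2) and the rank condition in Section II-B. Let $\mathcal O_T=\mathrm{col}(C,\dots,CA^{T-1})$, and let $l_o$ be the least $T$ for which $\mathcal O_T$ is injective. Then $n_z/p\le l_o\le n_z$.

We call (1) *analytic* if $X$ is a connected real-analytic manifold of dimension $n$ and $f,h$ are analytic. We call it *polynomial* if $X=\mathbb R^n$ and $f,h$ are polynomial. By observability, $\Phi(x)$ is a linear function of the first $l_o$ outputs under zero input. Hence $\Phi$ is analytic or polynomial, respectively. In the polynomial case, $\delta\ge1$ denotes a bound on the degree of $\Phi$. The system is *state-inclusive* if $x=G\Phi(x)$ for some matrix $G$, as happens when $y=x$.

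Let $\mathcal R$ be the reachable subspace of $(A,B)$, and set $n_c=\dim\mathcal R$ and $n_u=n_z-n_c$. Choose $\Pi\in\mathbb R^{n_u\times n_z}$ with kernel $\mathcal R$, and define $S$ by $\Pi A=S\Pi$. The function $\xi=\Pi\Phi$ evolves independently of the input:
$$\xi(f(x,u))=S\xi(x).\tag{3}$$
Most of our results assume that $S$ is invertible. This holds if $f$ is onto, or if (2) comes from sampling a continuous-time embedding.

### B. The linear fundamental lemma

The length-$L$ trajectory of the lifted model with input $u$ and initial state $z$ is
$$J(u,z)=\mathrm{col}(u,\ \mathcal T_Lu+\mathcal O_Lz),$$
where $\mathcal T_L$ is the Toeplitz matrix of Markov parameters. The behaviors of (1) and of the lifted model are
$$\mathcal B_1|_L=J(\mathbb R^{mL}\times\Phi(X)),\qquad \mathcal B_2|_L=J(\mathbb R^{mL}\times\mathbb R^{n_z}).$$

A *library* is a matrix $H=\mathrm{col}(U,Y)$ whose $l$ columns are length-$L$ trajectories of (1), starting from unmeasured states $x^1,\dots,x^l$. With $Z=[\Phi(x^1)\ \cdots\ \Phi(x^l)]$, we have
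$$Hg=J(Ug,Zg).\tag{4}$$
We call $H$ *admissible* if $L>l_o$ and $\mathrm{col}(U,Z)$ has full row rank. The rank condition is the lifted excitation of [1]. For an admissible library, $J$ is injective and $g\mapsto(Ug,Zg)$ is onto.

Write $L=T_{\rm ini}+N$, split $U$ and $Y$ into past and future blocks, and consider
$$\mathrm{col}(U_P,Y_P,U_F,Y_F)\,g=\mathrm{col}(u_{\rm ini},y_{\rm ini},u_F,y_F).\tag{5}$$

**Lemma 1** ([1, Thms. 2 and 3, and Sec. III-A]). *If $H$ is admissible, then $\operatorname{im}H=\mathcal B_2|_L$. If also $T_{\rm ini}\ge l_o$ and $(u_{\rm ini},y_{\rm ini})$ is a trajectory of (1), then the right side of (5) is a trajectory of (1) if and only if (5) has a solution $g$.*

We use one result on input design. Input sequences are *collectively persistently exciting* of order $j$ if their depth-$j$ Hankel matrices, placed side by side, have full row rank.

**Lemma 2** ([9, Thm. 1]). *Let $H$ consist of all length-$L$ windows of trajectories whose inputs are collectively persistently exciting of order $L+n_z$. Then $\operatorname{im}\mathrm{col}(U,Z)=\mathbb R^{mL}\times(\mathcal R+\mathcal Z)$, where $\mathcal Z$ is the smallest $A$-invariant subspace containing the lifted initial states of these trajectories.*

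### C. Problem statement

The condition $T_{\rm ini}\ge l_o$ cannot be relaxed in (5). Indeed, if $0\ne v\in\ker\mathcal O_{T_{\rm ini}}$, a vector $g$ with $Ug=0$ and $Zg=v$ changes $y_F$ and nothing else. The prediction is then ambiguous for every initial trajectory.

We seek a set $\mathcal G\subset\mathbb R^l$, computed from $H$ without lifting functions, such that 1) $H\mathcal G$ describes $\mathcal B_1|_L$ rather than $\mathcal B_2|_L$, and 2) equation (5) with $g\in\mathcal G$ predicts exactly from a shorter initial trajectory.

## III. From Koopman Linear Embeddings to Constrained Representations

### A. An intermediate behavior space

Define
$$M=\overline{\Phi(X)},\qquad V=\overline{\xi(X)}.$$
Let $d_0$ be the least $d$ such that $V$ is the common zero set of polynomials of degree at most $d$. It is finite by Hilbert's basis theorem. Our first result shows that the closure of the behavior constrains only the uncontrollable coordinates.

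**Theorem 1.** *Let $S$ be invertible and $L\ge l_o$.*

1. *We have $SV=V$, $M=\Pi^{-1}(V)$ and $\overline{\mathcal B_1|_L}=J(\mathbb R^{mL}\times M)$.*
2. *If (1) is polynomial and state-inclusive, then $M=\Phi(\mathbb R^n)$, $\overline{\mathcal B_1|_L}=\mathcal B_1|_L$ and $d_0\le\delta$.*

*Proof.* For any invertible matrix $\Theta$,
$$\Theta V\subset V\ \Longrightarrow\ \Theta V=V,\tag{6}$$
because the descending chain of algebraic sets $\Theta^kV$ stabilizes. By (3), $SV\subset V$, so $SV=V$.

Clearly $M\subset\Pi^{-1}(V)$. Conversely, let a polynomial $P$ vanish on $\Phi(X)$. The lifted states reachable from $x$ in $n_z$ steps form the set $A^{n_z}\Phi(x)+\mathcal R=\Pi^{-1}(S^{n_z}\xi(x))$. Thus, for each $\rho\in\mathcal R$, the polynomial $\zeta\mapsto P(\Pi^\dagger S^{n_z}\zeta+\rho)$ vanishes on $\xi(X)$ and hence on $V$. So $P$ vanishes on $\Pi^{-1}(S^{n_z}V)=\Pi^{-1}(V)$. The formula for $\overline{\mathcal B_1|_L}$ holds because $J$ is linear and injective.

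In the second statement, $\Phi(\mathbb R^n)=\{z:z=\Phi(Gz)\}$ is defined by equations of degree at most $\delta$. It therefore equals $M$, and $V=\{\zeta:\Pi^\dagger\zeta\in M\}$. ∎

### B. Data-driven representation with polynomial constraints

Let $E=\Pi Z=[\xi(x^1)\ \cdots\ \xi(x^l)]$. We first recover $E$ and $S$ from the data. Let $H^-$ and $H^+$ be $H$ with its last and its first time sample deleted, respectively.

**Lemma 3.** *Let $H$ be admissible, and let $\mathcal W$ be the largest space of row vectors with $\mathcal WH^+\subset\mathcal WH^-$. Choose a matrix $W$ with rows in $\mathcal W$ such that the rows of $WH^-$ form a basis of $\mathcal WH^-$. Then, for a suitable choice of $\Pi$, we have $E=WH^-$ and $S=WH^+E^\dagger$.*

The proof is in Appendix A-1. Starting from the space $\mathcal W_0$ of all row vectors, the recursion $\mathcal W_{j+1}=\{\alpha\in\mathcal W_j:\alpha H^+\in\mathcal W_jH^-\}$ reaches $\mathcal W$ in finitely many steps. It is of the same type as the subspace decomposition in [21].

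Let $\mathcal I_d$ be the space of real polynomials of degree at most $d$ that vanish at $S^k\xi(x^i)$ for all $k\ge0$ and all $i$. Our constraint set is
$$\mathcal G_d=\{g\in\mathbb R^l:\ P(Eg)=0\ \text{ for all }P\in\mathcal I_d\}.\tag{7}$$
It does not depend on the choice of $\Pi$, and $\mathcal G_0=\mathbb R^l$. By the Cayley–Hamilton theorem for the map $P\mapsto P\circ S$, only $k<\binom{n_u+d}{d}$ need be used. So $\mathcal I_d$ is the null space of a finite matrix. The points $S^k\xi(x^i)$ are computed rather than measured, so a higher degree does not call for longer experiments.

Let $\mathcal A_d$ be the space of functions $P\circ\xi$ on $X$, where $P$ is a complex polynomial of degree at most $d$, and let $\mathcal A=\bigcup_d\mathcal A_d$. By (3), the formula $(\mathcal K\varphi)(x)=\varphi(f(x,u))$ does not depend on $u$ and defines a linear operator on each $\mathcal A_d$.

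**Definition 2.** A library has *excitation of degree $d$* if no eigenfunction of $\mathcal K$ in $\mathcal A_d$ vanishes at all of $x^1,\dots,x^l$.

Every library has excitation of degree $0$. Excitation of degree $d$ can always be obtained from $\dim\mathcal A_d$ suitable initial states.

**Theorem 2.** *Let $H$ be admissible.*

1. *$\mathcal B_1|_L\subset H\mathcal G_d$ if and only if $H$ has excitation of degree $d$.*
2. *If $S$ is invertible and $H$ has excitation of degree $d\ge d_0$, then $H\mathcal G_d=\overline{\mathcal B_1|_L}$.*
3. *If $S$ is invertible, (1) is polynomial and state-inclusive, and $H$ has excitation of degree $d\ge\delta$, then $H\mathcal G_d=\mathcal B_1|_L$.*

The proof is in Appendix A-2. Unlike Lemma 1, the last statement decides whether a sequence is a trajectory of (1) without assuming that any part of it is.

We turn to prediction. Suppose that (1) is analytic and $S$ is invertible. Then $\mathcal A$ is an integral domain, so the complex Zariski closure $V_{\mathbb C}$ of $\xi(X)$ is irreducible. Let $r_u$ be its dimension and $\Delta$ its degree. By Theorem 1, $M$ has dimension $r=n_c+r_u$, and its complexification also has degree $\Delta$. Set
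$$T_\star=r+\lfloor\log_2\Delta\rfloor.\tag{8}$$

**Theorem 3.** *Let $H$ be admissible with excitation of degree $d$, and let $L=T_{\rm ini}+N$. Let $(u_{\rm ini},y_{\rm ini})$ be any $T_{\rm ini}$ consecutive samples of a trajectory of (1) that starts at $x_0$ and has arbitrary inputs. Assume one of the following.*

- *(a) $T_{\rm ini}\ge l_o$.*
- *(b) System (1) is polynomial with $y=x$, $S$ is invertible, $d\ge\delta$ and $T_{\rm ini}\ge1$.*
- *(c) System (1) is analytic, $S$ is invertible, $d\ge d_0$, $T_{\rm ini}\ge T_\star$, and $x_0$ lies outside a null set that depends only on the system.*

*Then, for every $u_F$, the right side of (5) is a trajectory of (1) if and only if (5) has a solution $g\in\mathcal G_d$. In that case, $y_F$ is the actual response to $u_F$.*

*For polynomial systems with invertible $S$, we have $T_\star\le n+\lfloor n\log_2\delta\rfloor$.*

The proof is in Appendix A-3. Case (a) with $d=0$ is [1, Thm. 3]. In case (c), the null set does not depend on the inputs or on time, so the result holds under any feedback law. Appendix B shows that the null set cannot be dropped and that (8) cannot be lowered by one in general, whatever predictor is used.

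**Remark 1.** The constraints (7) are not convex. However, the proof shows that all solutions $g\in\mathcal G_d$ of (5) share one value $\zeta=Eg$, which does not depend on $u_F$. Once $\zeta$ has been found by solving polynomial equations, (7) can be replaced by $Eg=\zeta$. The predictive control problem in [1] then remains convex.

### C. Number of experiments and the single-trajectory case

Let $q_d$ be the largest dimension of an eigenspace of $\mathcal K$ in $\mathcal A_d$.

**Theorem 4.** *Let (1) be analytic, $d\ge1$ and $L>l_o$. Let $H$ consist of all length-$L$ windows of $q$ trajectories.*

1. *If $q<q_d$, then $H$ does not have excitation of degree $d$.*
2. *If $q\ge q_d$ and the inputs are collectively persistently exciting of order $L+n_z$, then $H$ is admissible and has excitation of degree $d$ for almost every choice of the $q$ initial states.*

The proof is in Appendix A-4.

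Now let the columns of $H$ be the consecutive windows of one trajectory, and write $g=\mathrm{col}(g_0,\dots,g_{l-1})$. For each eigenvalue $\lambda$ of $S$ and each integer $j\ge0$ below its algebraic multiplicity, put
$$e_{\lambda,j}(k)=k^j\lambda^k,\qquad \hat g_{\lambda,j}=\sum_{k=0}^{l-1}g_k\,k^j\lambda^k.$$
Collect these numbers in vectors $e(k),\hat g\in\mathbb C^{n_u}$. We call $g$ *multiplicative* if, for all vectors $a,b$ of nonnegative integers,
$$e(k)^a=e(k)^b\ \text{ for all }k\ge0\quad\Longrightarrow\quad\hat g^a=\hat g^b.\tag{9}$$
These equations depend only on the spectrum of $S$. By Hilbert's basis theorem, finitely many of them imply the rest.

For an analytic system with invertible $S$, let $\mathbb F$ be the fraction field of $\mathcal A$. Since $SV=V$, the ring homomorphism $\mathcal K$ is injective and extends to $\mathbb F$. A *rational first integral* is an element of $\mathbb F$ fixed by $\mathcal K$, that is, a conserved ratio of polynomials in $\xi$.

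**Theorem 5.** *Let (1) be analytic, $S$ invertible and $L>l_o$. The following are equivalent.*

1. *Every rational first integral is constant.*
2. *$q_d=1$ for all $d$.*
3. *Some admissible single-trajectory library satisfies*
$$\overline{\mathcal B_1|_L}=\{Hg:\ g\text{ is multiplicative}\}.\tag{10}$$

*In that case, every admissible single-trajectory library has excitation of all degrees and satisfies (10). Moreover, its set $\mathcal G_d$ consists of the multiplicative vectors for every $d\ge d_0$.*

The proof is in Appendix A-5. For these systems, Theorems 2 and 3 need no more data than Lemma 1, and no knowledge of $d_0$. A nonresonance condition is sufficient.

**Proposition 1.** *Let (1) be analytic with an equilibrium $(x^*,u^*)$. Let $\mu=(\mu_1,\dots,\mu_s)$ list, with multiplicity, the uncontrollable eigenvalues of its linearization there. Suppose that they are nonzero and that $\mu^a\ne1$ for all nonzero $a\in\mathbb Z^s$. Then $S$ is invertible, $q_d=1$ for all $d$, and $r\le n$.*

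The proof is in Appendix A-6.

## IV. Examples

### A. Affine systems

Consider a controllable affine system whose embedding $\mathrm{col}(x,1)$ is observable. Then $\xi=1$ and $S=1$. The sequence $1^k$ equals the empty product, so (9) reduces to $\sum_kg_k=1$. This is the constraint of [8].

### B. The example of [1]

Let $y=x$ and
$$x_1^+=0.99x_1,\qquad x_2^+=0.9x_2+x_1^2+x_1^3+x_1^4+u.$$
Here $n_z=5$ and $l_o=4$. The eigenvalues of $S$ are $\lambda,\lambda^2,\lambda^3,\lambda^4$ with $\lambda=0.99$. Proposition 1 applies at the origin, and (9) becomes
$$\sum_kg_k\lambda^{jk}=\Big(\sum_kg_k\lambda^k\Big)^j,\qquad j=2,3,4.$$
With these three equations, any admissible single-trajectory library represents exactly the nonlinear behavior. Prediction is exact at every state with $T_{\rm ini}=1$, whereas (5) alone needs $T_{\rm ini}=4$.

### C. An exponential gap

Let $n\ge2$, let $\mu_2,\dots,\mu_n$ be reciprocals of distinct primes, and consider
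$$x_1^+=-\tfrac12x_1+\prod_{i=2}^n(1+x_i)+u,\qquad x_i^+=\mu_ix_i\ \ (i\ge2),\qquad y=x_1.$$
The lifting consists of $x_1$ and the $2^{n-1}$ squarefree monomials in $x_2,\dots,x_n$. These monomials have distinct eigenvalues and sum to $y_{k+1}+\frac12y_k-u_k$. So the embedding is observable, and $l_o=n_z=2^{n-1}+1$.

The system is state-inclusive with $\delta=n-1$, and Proposition 1 applies at $x^*=(\frac23,0,\dots,0)$, $u^*=0$. One trajectory therefore determines $\mathcal B_1|_L$, and $n+\lfloor n\log_2(n-1)\rfloor$ past samples suffice for almost every initial state. For $n=21$, this is $111$ samples instead of $1{,}048{,}577$.

## V. Conclusions

We have added data-driven polynomial constraints to the fundamental lemma for Koopman linear embeddings. When $S$ is invertible and the excitation has sufficiently high degree, they recover the Zariski closure of the nonlinear behavior. For analytic systems, they also reduce the initial trajectory to $r+\lfloor\log_2\Delta\rfloor$ samples for almost every initial state.

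The results assume exact data, and the offline library must still have depth greater than $l_o$. When nonconstant first integrals exist, a bound on $d_0$ is also needed. Robustness to noise and efficient solution of the constraints are not addressed here.

## Appendix

### A. Technical proofs

#### 1) Proof of Lemma 3

Since $L-1\ge l_o$, a trajectory of length $L-1$ determines its lifted initial state $z$. Each row vector $\alpha$ thus acts on such trajectories as $\sum_{j=0}^{L-2}a_ju_j+cz$, and every tuple $(a_0,\dots,a_{L-2},c)$ arises in this way. Writing $U_j$ for the block rows of $U$, we have
$$\alpha H^-=\sum_ja_jU_j+cZ,\qquad \alpha H^+=cBU_0+\sum_ja_jU_{j+1}+cAZ.$$
The rows of $\mathrm{col}(U,Z)$ are independent. Hence $\alpha H^+=\alpha'H^-$ holds exactly when $a_{L-2}=0$ and $\alpha'$ has the tuple $(cB,a_0,\dots,a_{L-3},cA)$.

For $\alpha\in\mathcal W$, this step can be repeated indefinitely. The last input coefficients of the successive tuples are $a_{L-2},\dots,a_0,cB,cAB,\dots$, and all of them must vanish. Conversely, the vectors $\alpha$ with $a=0$ and $c\mathcal R=0$ form a space with the defining property of $\mathcal W$. So $\mathcal W$ is this space.

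It follows that $WH^-=\Pi Z$ for some $\Pi$ with kernel $\mathcal R$, and that $WH^+=\Pi AZ=SE$. Since $E$ has full row rank, $S=WH^+E^\dagger$. ∎

#### 2) Proof of Theorem 2

We first show that, for any library,
$$\text{excitation of degree }d\iff P\circ\xi=0\ \text{ for all }P\in\mathcal I_d.\tag{11}$$
The complex span of $\{P\circ\xi:P\in\mathcal I_d\}$ is the $\mathcal K$-invariant space
$$\{\varphi\in\mathcal A_d:(\mathcal K^k\varphi)(x^i)=0\text{ for all }k,i\}.$$
This space is nonzero if and only if it contains an eigenfunction. An eigenfunction belongs to it if and only if it vanishes at every $x^i$. This proves (11).

Let $V_d$ be the common zero set of $\mathcal I_d$. By (4), (7) and admissibility,
$$H\mathcal G_d=J\big(\mathbb R^{mL}\times\Pi^{-1}(V_d)\big).$$
Since $J$ is injective, this set contains $\mathcal B_1|_L$ if and only if $\xi(X)\subset V_d$. By (11), this gives the first statement.

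Under excitation of degree $d$, the space $\mathcal I_d$ consists of all polynomials of degree at most $d$ that vanish on $V$. Thus $V_d=V$ when $d\ge d_0$. The other two statements now follow from Theorem 1. ∎

#### 3) Proof of Theorem 3

By Theorem 2, every trajectory of (1) solves (5) with some $g\in\mathcal G_d$.

Conversely, let $g\in\mathcal G_d$ solve (5). Let $x$ be the true state at the start of the window, and put $z=\Phi(x)$, $z'=Zg$ and $v=z-z'$. By (4), $\mathcal O_{T_{\rm ini}}v=0$. It suffices to prove $v=0$, since $Hg$ is then the trajectory from $x$.

In case (a), this is immediate. In cases (b) and (c), we have $z'\in M$ by Theorems 1 and 2. In case (b), it follows that $z'=\Phi(x')$ for some $x'$, and $x'=Cz'=Cz=x$. We treat case (c) in four steps.

*Step 1: Removing the reachable part.* Let $\chi$ be the characteristic polynomial of $A|_{\mathcal R}$, which is monic of degree $n_c$. Since $\chi(A)$ vanishes on $\mathcal R$, we can write $\chi(A)=\Gamma\Pi$. Define linear maps $\eta_k(\zeta)=C\Gamma S^k\zeta$. Then
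$$CA^k\chi(A)v=\eta_k(\Pi z)-\eta_k(\Pi z').\tag{12}$$
Put $j_\star=r_u+\lfloor\log_2\Delta\rfloor$. Since $T_{\rm ini}\ge n_c+j_\star$, the left side of (12) vanishes for $k<j_\star$.

*Step 2: A tower of fields.* Regard the entries of $\eta_k$ as elements of $\mathbb F$, so that $\mathcal K\eta_k=\eta_{k+1}$. Let $\mathbb F_j$ be the field generated over $\mathbb C$ by the entries of $\eta_0,\dots,\eta_{j-1}$, and let $\mathbb F_\infty=\bigcup_j\mathbb F_j$. Since $\mathcal K\mathbb F_j\subset\mathbb F_{j+1}$, applying $\mathcal K$ repeatedly shows:

- (i) if $\mathbb F_{j+1}$ is algebraic over $\mathbb F_j$, then so is $\mathbb F_\infty$;
- (ii) if $\mathbb F_{j+1}=\mathbb F_j$, then $\mathbb F_\infty=\mathbb F_j$.

The transcendence degree of $\mathbb F$ is $r_u$. By (i), $\mathbb F_\infty$ is algebraic over $\mathbb F_{r_u}$.

Choose a transcendence basis $t$ of $\mathbb F_{r_u}$ among its generators. Extend it by components $t'$ of $\xi$ to a transcendence basis of $\mathbb F$. The degree $[\mathbb F:\mathbb C(t,t')]$ is the number of points in a generic fiber of the linear map $(t,t')$ on $V_{\mathbb C}$. Such a fiber is a finite linear section of $V_{\mathbb C}$, so it has at most $\Delta$ points. Since $t'$ is algebraically independent over $\mathbb F_\infty$,
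$$[\mathbb F_\infty:\mathbb F_{r_u}]\le[\mathbb F_\infty:\mathbb C(t)]=[\mathbb F_\infty(t'):\mathbb C(t,t')]\le\Delta.$$

Suppose $\mathbb F_{j_\star}\ne\mathbb F_\infty$. By (ii), every inclusion in $\mathbb F_{r_u}\subset\dots\subset\mathbb F_{j_\star+1}$ is strict and so has degree at least two. The total degree is then at least $2^{\lfloor\log_2\Delta\rfloor+1}>\Delta$, a contradiction. Hence $\mathbb F_{j_\star}=\mathbb F_\infty$.

*Step 3: The null set.* Write $\eta=(\eta_0,\dots,\eta_{j_\star-1})$. By Step 2, after clearing denominators, there are a polynomial $Q$ and polynomial maps $P_k$ with
$$Q(\eta(\zeta))\,\eta_k(\zeta)=P_k(\eta(\zeta))\qquad(\zeta\in V,\ 0\le k<n_u),\tag{13}$$
where $Q\circ\eta$ does not vanish identically on $V$. Since $SV=V$, each analytic function
$$x_0\mapsto Q\big(\eta(S^i\xi(x_0))\big),\qquad i\ge0,$$
is nonzero. The union of their zero sets is therefore null, and we take it as the null set in (c). By (3), $\Pi z=S^i\xi(x_0)$ for some $i$, whatever the inputs. Thus $Q(\eta(\Pi z))\ne0$.

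*Step 4: Uniqueness.* By Step 1, $\eta(\Pi z)=\eta(\Pi z')$. Both $\Pi z$ and $\Pi z'$ lie in $V$, so (13) gives $\eta_k(\Pi z)=\eta_k(\Pi z')$ for $k<n_u$. The Cayley–Hamilton theorem for $S$ extends this to all $k$. By (12), the sequence $CA^kv$ satisfies a monic recursion of order $n_c$. Its first $n_c$ terms vanish, so all terms do. Observability gives $v=0$.

*The bound for polynomial systems.* Here $M$ is the closure of a polynomial image of $\mathbb R^n$, so $r\le n$. We use Bézout's inequality [22]: the degrees of the irreducible components of a complex algebraic set defined by $j$ equations of degree at most $\delta$ sum to at most $\delta^j$.

A generic affine subspace of codimension $r_u$ meets $V_{\mathbb C}$ in $\Delta$ points, all lying in $\xi(\mathbb C^n)$. Its preimage under $\xi$ has at least $\Delta$ components and is defined by $r_u$ equations of degree at most $\delta$. Hence $\Delta\le\delta^{r_u}\le\delta^n$. ∎

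#### 4) Proof of Theorem 4

If $q<q_d$, some eigenfunction in $\mathcal A_d$ vanishes at the $q$ initial states. It then vanishes along all $q$ trajectories, which proves the first statement.

Let $q\ge q_d$, and denote the initial states by $\bar x^1,\dots,\bar x^q$. For an eigenspace with basis $\varphi_1,\dots,\varphi_j$, the function $\det[\varphi_a(\bar x^b)]_{a,b\le j}$ is analytic on $X^q$. It is not identically zero, because the $\varphi_a$ are linearly independent. There are finitely many eigenspaces, so almost every choice of initial states gives excitation of degree $d$.

For such a choice, suppose that $\mathcal R+\mathcal Z\ne\mathbb R^{n_z}$ in Lemma 2. Then a nonzero linear form $P$ vanishes at all points $S^k\xi(\bar x^b)$, so $P\in\mathcal I_d$. By (11), $P\circ\xi=0$. This contradicts the linear independence of the components of $\Phi$. Hence $H$ is admissible. ∎

#### 5) Proof of Theorem 5

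*Equivalence of 1 and 2.* The eigenvalues of $\mathcal K$ are nonzero, since $\mathcal K$ is injective. So the ratio of two independent eigenfunctions with the same eigenvalue is a nonconstant first integral.

Conversely, assume 2 and let $\theta$ be a rational first integral. For large $d$, the space $\{\varphi\in\mathcal A_d:\theta\varphi\in\mathcal A_d\}$ is nonzero. It is $\mathcal K$-invariant because $\theta\,\mathcal K\varphi=\mathcal K(\theta\varphi)$, so it contains an eigenfunction $\varphi$. Then $\theta\varphi$ lies in the same one-dimensional eigenspace, and $\theta$ is constant.

*The multiplicative vectors.* Let $H$ be an admissible single-trajectory library, and let $\zeta_0$ be the first column of $E$. The columns $S^k\zeta_0$ of $E$ span $\mathbb R^{n_u}$. By the Jordan form of $S$, we have $S^k\zeta_0=\Omega e(k)$ for a square complex matrix $\Omega$, which must be invertible. Hence $Eg=\Omega\hat g$. So $g\in\bigcap_d\mathcal G_d$ if and only if every complex polynomial that vanishes at all $e(k)$ also vanishes at $\hat g$.

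Each monomial $e(k)^a$ is a sequence $k^i\gamma^k$ with $\gamma\ne0$, and distinct sequences of this form are linearly independent. The polynomials vanishing at all $e(k)$ are therefore spanned by the binomials in (9). Thus $\bigcap_d\mathcal G_d$ is the set of multiplicative vectors.

*3 implies 2.* By (10), $\mathcal B_1|_L\subset H\mathcal G_d$ for all $d$. Theorems 2 and 4 give $q_d=1$.

*2 implies 3 and the final claims.* By Theorem 4, an admissible single-trajectory library exists. Let $H$ be any such library, with $\zeta_0$ as above.

Up to scaling, $\mathcal A$ contains countably many eigenfunctions. So there is a point $\bar x$ at which none of them vanishes. By (11), the $S$-orbit of $\bar\zeta=\xi(\bar x)$ is Zariski dense in $V$. In particular it spans $\mathbb R^{n_u}$, so $\zeta_0=\Theta\bar\zeta$ for some polynomial $\Theta$ in $S$.

The matrix $\Theta$ maps the orbit of $\bar\zeta$ onto the orbit of $\zeta_0$. The latter spans $\mathbb R^{n_u}$, so $\Theta$ is invertible. The closure of the orbit of $\zeta_0$ is thus $\Theta V\subset V$, which equals $V$ by (6). By (11), $H$ has excitation of every degree. Therefore $\mathcal G_d=\{g:Eg\in V\}$ for all $d\ge d_0$, and this is the set of multiplicative vectors. Theorem 2 gives (10). ∎

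#### 6) Proof of Proposition 1

Use local coordinates centered at $(x^*,u^*)$. Let $F_x,F_u$ be the Jacobians of $f$ there, and let $\mathcal R_F$ be their reachable subspace. Since the $\mu_i$ are nonzero, $[F_x\ F_u]$ is onto and $\operatorname{im}F_x^n+\mathcal R_F=\mathbb R^n$.

For nonzero $\varphi\in\mathcal A$, let $\mathrm{in}(\varphi)$ be its lowest nonzero homogeneous Taylor term. Comparing lowest terms in $(\mathcal K\varphi)(x)=\varphi(f(x,u))$ gives
$$\mathrm{in}(\mathcal K\varphi)(x)=\mathrm{in}(\varphi)(F_xx+F_uu),$$
where the right side is a nonzero polynomial. Thus $\mathcal K$ is injective and preserves the order of vanishing. In particular, $S$ is invertible.

Iterating gives $\mathrm{in}(\mathcal K^n\varphi)(x)=\mathrm{in}(\varphi)(F_x^nx+\rho)$ for all $\rho\in\mathcal R_F$. So $\mathrm{in}(\varphi)$ is a polynomial on $\mathbb R^n/\mathcal R_F$.

Filter $\mathcal A_d$ by the order of vanishing. The quotient of order $j$ embeds in the homogeneous polynomials of degree $j$ on $\mathbb R^n/\mathcal R_F$, and $\mathcal K$ acts on it by composition with $F_x$. On these polynomials, that composition has the eigenvalues $\mu^a$, where $a\ge0$ and $|a|=j$. By hypothesis, different vectors $a$ give different numbers $\mu^a$. Hence all eigenvalues of $\mathcal K$ on $\mathcal A_d$ are simple, and $q_d=1$.

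Consequently, $\mathcal A$ is generated by eigenfunctions with eigenvalues $\mu^a$. The exponent vectors of any $s+1$ of them satisfy a nontrivial integer relation. Two distinct monomials in these $s+1$ functions then have the same eigenvalue, so they are proportional. This proves $r_u\le s$.

Finally, differentiating (2) at the equilibrium shows that the Jacobian of $\Phi$ maps $\mathcal R_F$ onto $\mathcal R$. Thus $n_c\le n-s$, and $r\le n$. ∎

### B. Sharpness of Theorem 3

#### 1) The null set cannot be dropped

Let $0<\lambda<1$ and $\delta\ge2$, and consider
$$x^+=\lambda x,\qquad y=u+x\prod_{k=0}^{\delta-2}(x-\lambda^k).$$
The powers $x,\dots,x^\delta$ all appear in the output, so $n_z=l_o=\delta$, while $T_\star\le1+\log_2\delta$. Under equal inputs, the outputs from $x_0=0$ and $x_0=1$ agree at times $0,\dots,\delta-2$ and differ at time $\delta-1$. No predictor using fewer than $n_z$ past samples is correct at every state.

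#### 2) The length $T_\star$ is attained

Fix $\kappa\ge3$. For $w\in\mathbb R^2$ and $k\in\mathbb Z/\kappa\mathbb Z$, put
$$c_k(w)=1+w_1\cos(2\pi k/\kappa)+w_2\sin(2\pi k/\kappa).$$
The inequalities $c_k\ge0$ define a regular $\kappa$-gon. Let
$$X=\{(a_0,\dots,a_{\kappa-1})\in\mathbb R^\kappa:\ \text{for some }w,\ a_k^2=c_k(w)\text{ for all }k\}.$$
This is the real moment-angle manifold of the polygon, a standard construction in toric topology.

At any point of $X$, the vanishing coordinates are among two adjacent ones, $a_k$ and $a_{k+1}$. The others are signed square roots of positive affine functions of $(a_k^2,a_{k+1}^2)$. So $X$ is an analytic surface. It consists of $2^\kappa$ copies of the polygon, one for each sign pattern. Copies that differ in one sign share an edge, so $X$ is connected.

Let $f$ be the cyclic shift $a_k^+=a_{k+1}$, which preserves $X$, and let $y=a_0+u$. The inclusion $\Phi(a)=a$ is an observable embedding with invertible $S$ and $r=2$. Eliminating $w$ leaves $\kappa-2$ quadratic equations, whose complex zero set has dimension two. Bézout's inequality gives $\Delta\le2^{\kappa-2}$, and hence $T_\star\le\kappa$.

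Changing the sign of $a_{\kappa-1}$ preserves $X$ and the first $\kappa-1$ outputs. At almost every state, it changes the next output. Thus no window shorter than $\kappa$ determines the future at almost every state, and Theorem 3 forces $T_\star=\kappa$.
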